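# Counting Balls Inside the Near-Optimal Set: Regret Bounds for Locally Smooth Contextual Recommendation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The tree-based recommender of Chen et al. assumes that rewards are smooth only around the best item, and it measures difficulty by counting disjoint balls in the near-optimal set. If the balls must lie inside that set, the resulting inner exponent $z$ can be much smaller than the covering exponent $y$ in earlier guarantees for locally smooth rewards. We study what this smaller count is worth when $z<y$, for a static catalog in $[0,1]^D$ and contexts in $[0,1]^p$. One algorithm has regret $\tilde O(T^{(p+w+1)/(p+w+2)})$, where $w=\min\{y,\ z+a(D-z)\}$. The weight $a>0$ is an explicit function of either a global Hölder exponent $\alpha\in(0,1)$ or a catalog size above $T^{z/(p+z+2)}$. We prove a lower bound that matches up to logarithms when $p(w-z)\le z(D-w)$, which always holds without contexts. In both models, no algorithm attains the rate suggested by $z$ if $p=0$ or $z>0$. The covering rate, however, can be beaten polynomially whenever $w<y$.

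**INDEX TERMS** Contextual online learning, local smoothness, near-optimality dimension, minimax lower bound.

## I. INTRODUCTION

### A. MOTIVATION

Chen et al. [1] recommend jobs or candidates by scoring clusters of items in a tree. Their reward function is Lipschitz in the context, but on the item side it is constrained only around the optimum. They state a regret bound of order $T^{(d_C+d_I+1)/(d_C+d_I+2)}$, up to a logarithm, with no dependence on the number of items. The exponent $d_I$ bounds the number of disjoint balls of radius $\epsilon'\le\epsilon$ in the set of $\epsilon$-optimal items.

This count has three readings.

1. If it is imposed for every $\epsilon'\le\epsilon$, then taking $\epsilon=1$ shows that $d_I$ bounds the dimension of the whole catalog.
2. If $\epsilon'$ is proportional to $\epsilon$ and only the centers must be near-optimal, it is a covering exponent, as in [3]. We call it the *outer* exponent.
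3. If $\epsilon'$ is proportional to $\epsilon$ and the whole balls must be near-optimal, it is the packing exponent of [2]. We call it the *inner* exponent.

The first two readings give familiar rates, which our lower bound does not contradict. The third would give a stronger theorem. For Lipschitz rewards the inner and outer counts are essentially the same, but under local smoothness they are not: a cluster can be excellent except for one bad item.

That bad item is informative, because it proves that the optimum is not nearby. It is also hard to find. We ask how far the regret can be pushed from the outer rate toward the inner rate.

### B. RELATED WORKS

HOO [2] attains the inner rate under a weak Lipschitz condition, which forces a ball around every near-optimal item to be near-optimal. The zooming algorithm [4], HCT [3], POO [6] and StroquOOL [7] need smoothness only at an optimum. Their guarantees count near-optimal points, or cells that contain one, and are therefore outer bounds. Slivkins [5] gives upper and lower bounds of this type for Lipschitz contextual bandits.

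Later refinements concern different questions. Wang et al. [8] obtain local minimax rates for smooth functions with regular level sets. Potfer and Perchet [9] improve on zooming bounds for globally Lipschitz rewards. We know of no earlier regret bound that exploits a gap between the inner and outer counts.

Several of our tools are borrowed. Excluding a ball around a bad point is the Piyavskii–Shubert rule, analyzed under local smoothness in [10]. Using one arm to rule out others is central to [11], and searching inside a cluster for variation appears in [12]. We choose probes by farthest-first traversal [13]. The lower bound builds on the needle-in-a-haystack instances of [4], [5].

### C. CONTRIBUTION

Let $p$, $D$, $z$ and $y$ be the context dimension and the ambient, inner and outer item exponents. Thus $d_C=p$ and, in the third reading, $d_I=z$. For a static catalog and $z<y$, we prove the following.

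- One algorithm attains the effective item dimension $w$ of (2) in both catalog models of Section II. It does not need to know $z$, $y$ or the Hölder exponent (Theorem 1).
- This dimension is optimal when $p(w-z)\le z(D-w)$ (Theorem 2). The proof hides bad items at every scale, so that the inner count is small although the learner cannot afford to verify it.
- If $p=0$ or $z>0$, no algorithm achieves the rate of [1] under the third reading (Corollary 1).

For example, take $p=z=0$ and $D=y=1$. With at most $N$ items, where $N=T^\nu$ and $0<\nu\le2/3$, the minimax regret is $\tilde\Theta(T^{1/2}N^{1/4})$. The earlier guarantee is $\tilde O(\min\{\sqrt{NT},T^{2/3}\})$.

Section II states the model. Sections III and IV prove the upper and lower bounds, and Section V compares them with earlier rates.

## II. PROBLEM FORMULATION

All distances use the supremum norm, and $\mathcal B(x,r)$ is a closed ball.

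**User:** In round $t\le T$, a user arrives with context $c_t\in[0,1]^p$. The case $p=0$ has a single context.

**Item:** The catalog is a known compact set $\mathcal X\subseteq[0,1]^D$, with $D\ge1$.

**Recommender:** The learner knows $T$, selects $x_t\in\mathcal X$, and observes a Bernoulli reward with mean $f(x_t,c_t)$. Write $f^*(c)=\max_xf(x,c)$ and $\mathrm{gap}_c(x)=f^*(c)-f(x,c)$.

The first two assumptions are Assumptions 2 and 3 of [1], with unit constants.

**Assumption 1 (Local Smoothness).** Each context $c$ has a maximizer $x_c^*$ such that $\mathrm{gap}_c(x)\le\|x-x_c^*\|$ for all $x\in\mathcal X$.

**Assumption 2 (Lipschitz Condition).** For all $x,c,c'$, we have $|f(x,c)-f(x,c')|\le\|c-c'\|$.

Fix any $\kappa>1$. An item $x$ is *$\delta$-solid* for $c$ if every item in $\mathcal B(x,\delta)$ has gap at most $\kappa\delta$.

**Assumption 3 (Inner and Outer Counts).** There are constants $\Lambda$ and $0\le z<y\le D$ such that, for all $c$ and $\delta\in(0,1]$:

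(a) the $\delta$-solid items are covered by $\Lambda\delta^{-z}$ balls of radius $\delta$;

(b) the items with gap at most $\kappa\delta$ are covered by $\Lambda\delta^{-y}$ balls of radius $\delta$.

Up to a constant factor, (a) bounds the number of disjoint $\delta$-balls inside the $\kappa\delta$-optimal set. Taking $y=D$ makes (b) vacuous.

We consider two catalog models.

- **Model H.** Here $\mathcal X=[0,1]^D$ and $|f(x,c)-f(x',c)|\le\|x-x'\|^\alpha$ for a fixed $\alpha\in(0,1)$. Put $\gamma=D(1/\alpha-1)$. Bisecting the coordinates in turn gives the well-shaped tree required in [1].
- **Model F.** Here $|\mathcal X|\le T^\nu$ for a fixed $\nu$ with $z/(p+z+2)<\nu\le1$. No further continuity is assumed.

**Definition 1 (Regret).** Let $R(T)=\sum_{t\le T}\mathrm{gap}_{c_t}(x_t)$. It has the same expectation as the regret in [1].

Define

$$
a=\frac{(1-\alpha)D}{D+\alpha(p+1)}\ \text{ in Model H},\qquad
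a=\frac{\nu(p+z+2)-z}{p+1+(1-\nu)(D-z)}\ \text{ in Model F},\tag{1}
$$

$$
w=\min\{y,\ z+a(D-z)\}.\tag{2}
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $T$. Both proofs use two scales:

$$
g=T^{-1/(p+w+2)},\qquad \Delta=g^{1-\xi},\qquad\text{where }\xi=\frac{w-z}{D-z}\in(0,1].
$$

Here $g$ is the target regret per round, and $\Delta$ is the scale down to which the learner will search for bad items. The cost of that search is, up to logarithms,

$$
\Psi=\Delta^{-(p+1+z+\gamma)}\ \text{ in Model H},\qquad \Psi=T^\nu\Delta^{-(p+1)}\ \text{ in Model F}.
$$

**Lemma 1.** *Let $K=\Delta^{D-z}g^{-D}$. Then $K=g^{-w}$ and $Tg=Kg^{-p-1}$. Moreover, $\Psi\ge Tg$, with equality if $w<y$.*

*Proof.* The first two identities follow by substitution. The exponent of $1/g$ in $\Psi/(Tg)$ is

$$\gamma-\xi(p+1+D+\gamma)\quad\text{in Model H},$$

$$\nu(p+z+2)-z-\xi\big(p+1+(1-\nu)(D-z)\big)\quad\text{in Model F}.$$

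Each expression decreases in $\xi$ and vanishes at $\xi=a$. Finally, $\xi\le a$, with equality if $w<y$. □

## III. PROPOSED ALGORITHM

### A. ALGORITHM DESCRIPTION

We call the algorithm Screening by the Worst Probe (SWP). Let $\beta$ be the largest power of two with $16\beta\le\min\{1,\kappa-1\}$, and put

$$\delta_k=2^{-k},\qquad e_k=\beta\delta_k,\qquad \lambda=2\ln T,\qquad H_0=2+\log_2T.$$

A level-$k$ *cell* is a dyadic cube of contexts with side $e_k$. Each open cell $Q$ holds a candidate set $Z_Q$ and a reference value $\mu_Q$. A run starts by opening all level-0 cells with $Z_Q=\mathcal X$ and $\mu_Q=0$. Each run has a budget $B$, initially 1. Every user is served by the open cell containing its context.

**1) Choose the Probes:** Let $Y_Q$ be the set of items within distance $\delta_k$ of $Z_Q$. Start with any point of $Y_Q$, and repeatedly add a point of $Y_Q$ farthest from those already chosen. Stop when $Y_Q$ is exhausted, or when both of the following hold:

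- the chosen points cover $Y_Q$ with radius $e_k$;
- there are at least $B\delta_k^{p+1}$ of them.

The chosen points are the *probes*. We will use the following fact: if $j$ balls of radius $r/2$ cover $Y_Q$, then the first $j$ points of the traversal cover it with radius $r$. Otherwise there would be $j+1$ points at mutual distances greater than $r$.

**2) Test the Probes:** Test the probes one at a time on the users arriving in $Q$. After $j$ recommendations of a probe, let $U_j$ be their average reward plus $\sqrt{\lambda/j}$. *Abort* the test if $U_j<\mu_Q-3\delta_k$. Otherwise, *complete* it at $j=\lceil\lambda/e_k^2\rceil$. Write $U(x')$ for the final value for probe $x'$.

**3) Screen and Expand:** When all tests have ended, $Q$ is *finished*. Set $\mu'_Q=\max_{x'}U(x')$ and

$$
Z'_Q=\{x\in Z_Q:\ U(x')\ge\mu'_Q-\|x-x'\|-4e_k\ \text{ for every probe }x'\}.\tag{3}
$$

Close $Q$ and open its children, with candidate set $Z'_Q$ and reference value $\mu'_Q$.

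**4) Adjust the Budget:** Charge $1/\delta_k$ whenever a level-$k$ test starts. If this would raise the run's total charge above $2\beta^{-p}H_0B$, start a new run with budget $2B$ instead.

### B. ALGORITHM ANALYSIS

Let $\mathcal E$ be the event that, in every test and for every $j$, the average of the first $j$ rewards is within $\sqrt{\lambda/j}$ of the average of their means. There are at most $T$ tests and $T$ values of $j$. The Hoeffding–Azuma inequality gives $\Pr(\mathcal E)\ge1-2/T^2$, even for adaptively chosen contexts. We work on $\mathcal E$ throughout this subsection.

**Lemma 2.** *Let $Q$ be a level-$k$ cell that has been opened, and let $c\in Q$.*

*(a) We have $x_c^*\in Z_Q$ and $|\mu_Q-f^*(c)|\le\delta_k$.*

*(b) Each test in $Q$ incurs regret $\lesssim\lambda/\delta_k$.*

*(c) Suppose $Q$ is finished, $x\in Z'_Q$, and $x'$ is a probe with $\|x-x'\|\le\delta_k+e_k$. Then the test of $x'$ was completed, and $\mathrm{gap}_c(x')\le\delta_k+10e_k$.*

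*Proof.* By Assumption 2, every probe $x'$ satisfies

$$
f(x',c)-e_k\le U_j\le f(x',c)+e_k+2\sqrt{\lambda/j}.\tag{4}
$$

Part (a) holds at level 0. Assume it holds for $Q$.

An aborted probe has $U(x')<f^*(c)-2\delta_k$, and a completed probe has $U(x')\le f(x',c)+3e_k$. Some probe is within $e_k$ of $x_c^*$. Assumption 1 and (4) therefore give

$$f^*(c)-2e_k\le\mu'_Q\le f^*(c)+3e_k.$$

They also give, for every probe,

$$U(x')\ge f^*(c)-\|x'-x_c^*\|-e_k\ge\mu'_Q-\|x'-x_c^*\|-4e_k.$$

Thus $x_c^*\in Z'_Q$. Since $3e_k\le\delta_{k+1}$, part (a) passes to the children.

For (c), rule (3) gives $U(x')\ge f^*(c)-\delta_k-7e_k\ge f^*(c)-2\delta_k$. The test was therefore completed, and the gap bound follows from $U(x')\le f(x',c)+3e_k$.

For (b), a test that continues after $j$ samples has $U_j\ge f^*(c)-4\delta_k$. By (4), its next round costs at most $5\delta_k+2\sqrt{\lambda/j}$. Sum over $j<\lceil\lambda/e_k^2\rceil$ and add 1 for the first round. □

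For a finished level-$k$ cell, let $W(Q)\ge1$ be the least number of balls of radius $\delta_k$ covering $Z'_Q$.

**Lemma 3.** *There is a constant $C_0$ such that, in any run with $B\ge C_0Tg$, every finished cell with $\delta_k\ge g$ has $W(Q)\lesssim K$.*

*Proof.* Fix $c\in Q$. By Lemma 2(c), every point of $Z'_Q$ is within $e_k$ of a probe with gap at most $\kappa\delta_k$. Hence $W(Q)\lesssim\delta_k^{-y}$, which settles the case $w=y$.

Suppose $w<y$, so that $Tg=\Psi$. We show by induction that, whenever $\delta_k\ge\Delta$, every point of $Z'_Q$ is $\delta_k$-solid for $c$.

In Model F, $B\delta_k^{p+1}\ge T^\nu$ if $C_0\ge1$. Every item of $Y_Q$ is then a probe, and Lemma 2(c) proves the claim.

In Model H, the inductive hypothesis and Assumption 3(a) cover $Y_Q$ by $O(\delta_k^{-z})$ balls of radius $\delta_k$. At level 0 this is trivial. Put $r=e_k^{1/\alpha}\le e_k$. Then $O(\delta_k^{-z-\gamma})$ balls of radius $r/2$ cover $Y_Q$. Since

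$$B\delta_k^{p+1}\ge C_0\delta_k^{-z-\gamma},$$

the probes cover $Y_Q$ with radius $r$ when $C_0$ is large enough. Any item within $\delta_k$ of a point of $Z'_Q$ is thus within $r$ of a probe to which Lemma 2(c) applies. Its gap is at most $\delta_k+10e_k+r^\alpha\le\kappa\delta_k$, which proves the claim.

Consequently, $W(Q)\lesssim\Delta^{-z}\le K$ when $\delta_k\ge\Delta$. Candidate sets shrink along the tree, so for $g\le\delta_k<\Delta$ we have $W(Q)\lesssim\Delta^{-z}(\Delta/\delta_k)^D\le K$. □

**Theorem 1.** *Under Assumptions 1–3, in Model H or Model F, and for arbitrary contexts, SWP satisfies*

$$R(T)\lesssim T^{\frac{p+w+1}{p+w+2}}\ln^2T$$

*with probability at least $1-2/T^2$. The same bound holds in expectation.*

*Proof.* Consider a run with $B\ge C_0Tg$. A finished level-$k$ cell contains a completed test, which takes at least $\delta_k^{-2}$ rounds. Hence at most $H_0$ levels are opened.

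A level-$k$ cell has at most $B\delta_k^{p+1}+O(W(Q^-))$ probes, where $Q^-$ is its parent and $W(Q^-)$ is read as 1 at level 0. There are at most $(\beta\delta_k)^{-p}$ level-$k$ cells, and each finished cell has $2^p$ children. The run's charge is therefore at most

$$
\beta^{-p}H_0B+O\Big(1+\sum_k\frac1{\delta_k}\sum_{Q\text{ finished at level }k}W(Q)\Big).
$$

By Lemma 3, the levels with $\delta_k\ge g$ contribute $O(Kg^{-p-1})=O(Tg)$ to the double sum.

By Lemma 2(c), $W(Q)$ is at most the number of completed tests in $Q$. The inner sum is thus at most $T\delta_k^2$, so the levels with $\delta_k<g$ also contribute $O(Tg)$.

It follows that no restart occurs once $B$ exceeds a sufficiently large constant times $Tg$. The charges of all runs sum to $O(H_0Tg)$. Lemma 2(b) then gives $R(T)\lesssim\lambda H_0Tg$. The complement of $\mathcal E$ adds at most $2/T$ in expectation. □

## IV. LOWER BOUND

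Throughout this section, $T$ is large and

$$p(w-z)\le z(D-w).\tag{5}$$

This condition is equivalent to $(\Delta/g)^p\le\Delta^{-z}$.

### A. INSTANCE DESCRIPTION

Put $A=2\kappa+1$ and $\ell=\lceil\log_2(4\kappa)\rceil$. Round $g$ down to a power of two $\delta_h$. Replace $\Delta$ by the largest power of two $\delta_m\le\min\{\Delta,1/(4A)\}$, and again write $K=\Delta^{D-z}g^{-D}$.

Lemma 1 and the inequality $(\Delta/g)^p\le\Delta^{-z}$ now hold up to constants. Both $K$ and $\Delta/g$ grow polynomially in $T$. We use the levels $m\le k\le h+\ell$ and set

$$H=h+\ell\asymp\ln T,\qquad \eta=\frac1{8H},\qquad M_k=\Delta^{D-z}\delta_k^{-D}.$$

**1) Place the Possible Optima:** Starting from the unit cube, keep $2^{\lfloor zj\rfloor-\lfloor z(j-1)\rfloor}$ dyadic children of each kept cube at step $j=1,\dots,m$. Let $G$ be the union of the final cubes. Its volume is $\asymp\Delta^{D-z}$, and $O(\delta^{-z})$ balls of radius $\delta$ cover it whenever $\Delta\le\delta\le1$.

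For every level $k$, delete from $G$ the points at distance less than $2\eta\delta_k$ from the grid $\delta_k\mathbb Z^D$. This removes at most a fraction $H(4\eta)^D\le1/2$ of the volume. Let $S$ be a maximal subset of the remainder with mutual distances greater than $4g$. Then $|S|\asymp K$.

**2) Place the Hiding Sites:** Let $V_k$ consist of the points of $\delta_k\mathbb Z^D\cap[0,1]^D$ within distance $(8\kappa+1)\delta_k$ of $G$. Then $|V_k|\lesssim M_k$. Each ball $\mathcal B(v,\eta\delta_k)$ with $v\in V_k$ is at distance at least $\eta\delta_k$ from $S$.

For each such ball, choose $J_k$ *sites* in $[0,1]^D$. We require the open balls of radius $r_k=(A\delta_k)^{1/\alpha}$ around them to be disjoint and contained in $\mathcal B(v,\eta\delta_k)$.

- In Model H, take $J_k=\lfloor\eta\delta_k/(2r_k)\rfloor^D$. Since $\xi\le a<1$, the scale $\Delta$ is polynomially small. Hence $J_k\gtrsim H^{-D}\delta_k^{-\gamma}$.
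- In Model F, take $J_k=\lceil T^\nu/(2H|V_k|)\rceil$, and choose an auxiliary $\alpha>0$ small enough for the sites to fit. The catalog consists of $S$ and all sites. Its size is at most $T^\nu/2+O(K)\le T^\nu$, because Lemma 1 gives $T^\nu\gtrsim K(\Delta/g)^{p+1}$.

In both models, Lemma 1 yields

$$J_kM_k\gtrsim H^{-D}\Psi\Delta^{p+1}\gtrsim H^{-D}\,Tg\,\delta_k^{p+1}.\tag{6}$$

**3) Hide the Bad Items:** For every level $k$, every $u\in\delta_k\mathbb Z^p\cap[0,1]^p$ and every $v\in V_k$, independently draw a uniform site $\sigma_{kuv}$ from the $J_k$ sites of $v$. Define the *hole*

$$\varphi_{kuv}(x,c)=\big(A\delta_k-\|x-\sigma_{kuv}\|^\alpha-\|c-u\|\big)_+,$$

and put

$$f_0(x,c)=\tfrac12-\max\Big\{\tfrac14\operatorname{dist}(x,S),\ \max_{k,u,v}\varphi_{kuv}(x,c)\Big\}.$$

**4) Plant the Optima:** Let $\bar c_1,\dots,\bar c_n$ be the centers of the $n=g^{-p}$ dyadic context cubes of side $g$. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $S$. Set

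$$
\psi_i(x,c)=\tfrac12+g-\|x-\theta_i\|-\|c-\bar c_i\|,\qquad f=\max\{f_0,\psi_1,\dots,\psi_n\}.\tag{7}
$$

Let $\tau=\lfloor Kg^{-2}H^{-D-7}\rfloor$, so that $n\tau\le T$. In the first $n\tau$ rounds, present each $\bar c_i$ exactly $\tau$ times, in any fixed order. We ignore later rounds, whose regret is nonnegative. The target regret is

$$R_0=gn\tau\asymp Tg\,H^{-D-7}.$$

### B. INSTANCE ANALYSIS

**Lemma 4.** *Every realization of (7) takes values in $[1/4,3/4]$ and belongs to the chosen model. It satisfies Assumptions 1–3 with a constant $\Lambda_0$ depending only on $p,D,\kappa$. Moreover,*

$$\mathrm{gap}_c(x)\ge\tfrac14\operatorname{dist}(x,S),\qquad \mathrm{gap}_{\bar c_i}(x)\ge g\ \text{ if }\|x-\theta_i\|>2g.\tag{8}$$

*Proof.* The range follows from $A\Delta\le1/4$. Every function used in the construction is 1-Lipschitz in $c$ and $\alpha$-Hölder in $x$ with constant 1. Taking maxima preserves these properties.

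If $\bar c_i$ is a center nearest to $c$, then

$$f^*(c)=\psi_i(\theta_i,c)=\tfrac12+g-\|c-\bar c_i\|\ge\tfrac12+\tfrac g2.$$

Assumption 1 follows from $f\ge\psi_i$. For every $j$, we also have

$$\psi_j(x,c)\le f^*(c)-\|x-\theta_j\|.\tag{9}$$

This and the definition of $f_0$ give the first part of (8). For the second part, note that $\psi_j(\cdot,\bar c_i)\le1/2$ when $j\ne i$.

*Outer count.* By (8), items with gap at most $\kappa\delta$ lie within $4\kappa\delta$ of $S$. Up to a constant, the number of $\delta$-balls needed to cover them is at most

- $\delta^{-z}$ for $\delta\ge\Delta$;
- $\Delta^{D-z}\delta^{-D}$ for $g\le\delta<\Delta$;
- $K$ for $\delta<g$.

Each bound is $O(\delta^{-y})$, since $K\lesssim g^{-y}$ and $z<y\le D$. The first bound also proves the inner count for $\delta\ge\Delta$.

*Inner count for $\delta<\Delta$.* Let $x$ be $\delta$-solid for $c$. We claim that some item $x'\in\mathcal B(x,\delta)$ has

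$$f_0(x',c)<f^*(c)-\kappa\delta.$$

If $\kappa\delta<g/2$, take $x'=x$. Otherwise, choose $k$ with $\delta_k\le\delta<2\delta_k$; this is one of our levels. Let $v$ and $u$ be the level-$k$ grid points nearest to $x$ and $c$. By (8), $v\in V_k$. The site $x'=\sigma_{kuv}$ is within $\delta$ of $x$, and

$$f_0(x',c)\le\tfrac12-(A-\tfrac12)\delta_k<\tfrac12-\kappa\delta.$$

This proves the claim.

Since $x$ is solid, some $j$ must satisfy $\psi_j(x',c)\ge f^*(c)-\kappa\delta$. By (7) and (9), this forces

$$\|x-\theta_j\|\le(\kappa+1)\delta,\qquad \|c-\bar c_j\|\le g/2+\kappa\delta.$$

The second inequality allows $O((\Delta/g)^p)$ indices $j$. By (5), this is $O(\Delta^{-z})=O(\delta^{-z})$. Hence $O(\delta^{-z})$ balls of radius $\delta$ cover the solid items. □

We next measure how much one optimum changes the rewards. Fix $i$, write $\theta=\theta_i$, and put $L=2^\ell+2A$. A pair $(k,u)$ is *relevant* to $i$ if $\|u-\bar c_i\|\le L\delta_k$. A hole $(k,u,v)$ is *near* if $(k,u)$ is relevant and $\|v-\theta\|\le L\delta_k$. There are $O(1)$ near holes per level.

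Let $f^-$ be $f$ with $\psi_i$ omitted. Let $f^\circ$ be $f$ with both $\psi_i$ and all near holes omitted. Thus $f^-$ does not depend on $\theta$, and $f^\circ$ does not depend on the sites of the near holes.

**Lemma 5.** *At each presented context $c$, any two of $f(x,c)$, $f^-(x,c)$ and $f^\circ(x,c)$ have squared difference at most*

$$
\Gamma(x,c)=g^2\,\mathbb I\{c=\bar c_i,\ \|x-\theta\|\le2g\}+L^2\sum_{(k,u,v)\text{ near}}\delta_k^2\,\mathbb I\{\varphi_{kuv}(x,c)>0\}.
$$

*Proof.* Both $f$ and $f^\circ$ are at least $f^-$. Since $\varphi_{kuv}\le A\delta_k$, we have $f^\circ-f^-\le\sqrt\Gamma$. Also, $f-f^-\le(\psi_i-f_0)_+$, so it remains to bound this quantity by $\sqrt\Gamma$.

If the distance term attains the maximum in $f_0$, then

$$\psi_i-f_0\le g-\|c-\bar c_i\|-\tfrac34\|x-\theta\|.$$

This is at most $g$. It is positive only if $c=\bar c_i$ and $\|x-\theta\|\le2g$.

Otherwise, some $\varphi_{kuv}(x,c)>0$ attains the maximum, and

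$$\psi_i-f_0\le g+A\delta_k-\|x-\theta\|-\|c-\bar c_i\|\le L\delta_k,$$

where we used $g\le2^\ell\delta_k$. If $\psi_i-f_0$ is positive, the hole is near, because $\|x-v\|\le\delta_k$ and $\|c-u\|<A\delta_k$. □

By conditioning on its random seed, we may assume that the learner is deterministic. We keep three running counts:

- $T_\theta$ counts rounds with $c_t=\bar c_i$ and $\|x_t-\theta\|\le2g$;
- $T_{kuv}$ counts rounds with $\|c_t-u\|\le A\delta_k$ and $\|x_t-v\|\le\eta\delta_k$;
- $T_{ku}=\sum_{v\in V_k}T_{kuv}$.

The *caps* of $i$ are the conditions

$$T_{ku}\le q_k:=H^2R_0\delta_k^{p-1}\quad\text{for all relevant }(k,u).$$

The *quotas* of $\theta$ are the conditions

$$T_\theta\le H\tau/K,\qquad T_{kuv}\le H^2q_k/M_k\quad\text{for all near holes}.$$

Breaking a cap is expensive. The next lemma shows that a learner who respects the caps is unlikely to concentrate on the true optimum or on its near holes.

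**Lemma 6.** *For each $i$, the probability that all caps of $i$ hold after round $n\tau$, but some quota of $\theta_i$ fails, is $O(1/H)$. The probability includes the random choice of the instance.*

*Proof.* Condition on all $\theta_j$ with $j\ne i$. For each $\theta\in S$, stop the interaction at the first recommendation that breaks a cap or a quota of $\theta$. Record that recommendation but not its reward. If there is no such recommendation, stop after round $n\tau$.

Let $F_\theta$ be the event that this stopping recommendation breaks a quota and no cap. It is determined by the stopped history, and it contains the event in the lemma.

*Counting under $f^-$.* Fix any full history, and consider the last round at which all caps hold. This round does not depend on $\theta$. If $F_\theta$ occurs, some quota of $\theta$ has failed by that round.

The balls $\mathcal B(\theta,2g)$ are disjoint, so at most $K/H$ values of $\theta$ break the first quota. For each relevant $(k,u)$, at most $M_k/H^2$ values of $v$ break the second. Each such $v$ is within $L\delta_k$ of $O((\delta_k/g)^D)$ points of $S$, and $M_k(\delta_k/g)^D=K$.

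Summing over levels, at most $O(K/H)$ of the events $F_\theta$ occur. The law of the history under $f^-$ does not depend on $\theta$, so

$$\mathbb E_\theta\Pr\nolimits_{f^-}(F_\theta)\lesssim1/H.\tag{10}$$

*Changing the measure.* Fix $\theta$, and let $P$, $P^-$ and $P^\circ$ be the laws of the stopped history under the three functions. For means $s,s'\in[1/4,3/4]$, the Bernoulli divergence is at most $6(s-s')^2$. By Lemma 5 and the chain rule, both $\mathrm{KL}(P^\circ\|P)$ and $\mathrm{KL}(P^\circ\|P^-)$ are at most

$$6\,\mathbb E_{P^\circ}\sum_t\Gamma(x_t,c_t),$$

where the sum runs over rounds whose rewards were recorded.

Now average over the sites of the near holes. Neither $P^\circ$ nor the stopping rule depends on them. A round with $\varphi_{kuv}(x_t,c_t)>0$ must be counted by $T_{kuv}$. Also, $x_t$ lies in the open $r_k$-ball of at most one of the $J_k$ sites of $v$. Each counted round therefore meets that hole with probability at most $1/J_k$.

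The quotas and (6) bound the averaged divergences by a constant times

$$
\frac{g^2H\tau}{K}+\sum_k\frac{\delta_k^2H^2q_k}{M_kJ_k}
=\frac{g^2H\tau}{K}+\sum_k\frac{H^4R_0\delta_k^{p+1}}{M_kJ_k}\lesssim H^{-2}.
$$

Pinsker's inequality, the triangle inequality and Jensen's inequality show that the total variation distance between $P$ and $P^-$, averaged over the sites, is $O(1/H)$. Combining this with (10) proves the lemma. □

**Theorem 2.** *Assume (5) and $\Lambda\ge\Lambda_0(p,D,\kappa)$. In either Model H or Model F, for all large $T$ and every randomized learner, there are an instance satisfying Assumptions 1–3 and a fixed context sequence such that*

$$\mathbb E R(T)\gtrsim T^{\frac{p+w+1}{p+w+2}}(\ln T)^{-(D+7)}.$$

*Proof.* Let $R$ be the regret in the first $n\tau$ rounds. By (8), a round counted by $T_{ku}$ costs at least $\eta\delta_k/4$. At a given level, each round is counted for $O(1)$ values of $u$. Hence

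$$\sum_uT_{ku}\lesssim HR/\delta_k.$$

Each pair $(k,u)$ is relevant to $O(n\delta_k^p)$ indices $i$. The number of indices with a broken cap is therefore at most a constant times

$$\sum_kn\delta_k^p\,\frac{HR}{\delta_kq_k}\le\frac{nR}{R_0}.$$

By Lemma 6, the expected number of indices $i$ for which all quotas of $\theta_i$ hold is at least

$$n\big(1-O(1/H)-O(\mathbb ER/R_0)\big).$$

For each such index, $T_{\theta_i}\le H\tau/K\le\tau/2$. By (8), its users incur regret at least $g\tau/2$. Thus

$$\mathbb ER\ge\tfrac12R_0\big(1-O(1/H)-O(\mathbb ER/R_0)\big),$$

which gives $\mathbb ER\gtrsim R_0$. Some realization of the instance attains this average, and it is admissible by Lemma 4. □

**Corollary 1.** *Suppose $p=0$ or $z>0$, and let $\Lambda\ge\Lambda_0$. In either model, with or without (5), the minimax expected regret is at least $T^{\frac{p+z+1}{p+z+2}+\epsilon}$ for some $\epsilon>0$ and all large $T$.*

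*Proof.* Choose $y'\in(z,y]$ so close to $z$ that $p(y'-z)\le z(D-y')$. Replacing $y$ by $y'$ shrinks the class. The new effective dimension lies in $(z,y']$ and satisfies (5), so Theorem 2 applies. □

## V. THEORETICAL COMPARISON

Every row of Table 1 satisfies (5), so the last column is tight up to logarithms.

**TABLE 1: Regret rates, omitting logarithms**

| $(p,z,y,D)$ | Catalog | Inner rate | Outer rate | Minimax rate |
|---|---|---|---|---|
| $(0,0,1,1)$ | H, $\alpha=1/2$ | $T^{1/2}$ | $T^{2/3}$ | $T^{4/7}$ |
| $(0,0,1,1)$ | F, $T^{1/3}$ items | $T^{1/2}$ | $T^{2/3}$ | $T^{7/12}$ |
| $(0,0,1,1)$ | F, $T^{2/3}$ items | $T^{1/2}$ | $T^{2/3}$ | $T^{2/3}$ |
| $(1,1,3,3)$ | H, $\alpha=1/2$ | $T^{3/4}$ | $T^{5/6}$ | $T^{15/19}$ |

The parameters have the following effects.

- **$\alpha$:** As $\alpha$ increases to 1, bad items occupy wider regions and $w$ decreases to $z$. As $\alpha$ decreases to 0, they become harder to find and $w$ increases to $y$.
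- **$\nu$:** Under (5), the minimax exponent grows with the catalog size until $w=y$, which always happens by $\nu=1$. For $\nu<1$, Theorem 1 also improves polynomially on the rate $T^{(p+1+\nu)/(p+2)}$ obtained by treating items separately.
- **$p$:** The optimum of one user makes its neighborhood solid for similar users. Condition (5) is what lets our construction give these users independent optima without violating the inner count.

## VI. CONCLUSION

Under local smoothness, a small inner packing number reduces regret to the extent that the learner can afford to find the bad items responsible for it. For Hölder rewards and for finite catalogs, we determined the resulting minimax exponent without contexts, and with contexts under (5). When (5) fails, Theorem 1 still holds, but we do not have a matching lower bound. The lower bound applies to any model that includes static catalogs; the algorithm does not handle arriving or expiring items.

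## REFERENCES

[1] W. Chen, P. Zhou, S. Dong, S. Gong, M. Hu, K. Wang, and D. Wu, "Tree-based contextual learning for online job or candidate recommendation with big data support in professional social networks," *IEEE Access*, 2018.

[2] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *JMLR*, vol. 12, 2011.

[3] M. G. Azar, A. Lazaric, and E. Brunskill, "Online stochastic optimization under correlated bandit feedback," *ICML*, 2014.

[4] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," *J. ACM*, vol. 66, 2019.

[5] A. Slivkins, "Contextual bandits with similarity information," *JMLR*, vol. 15, 2014.

[6] J.-B. Grill, M. Valko, and R. Munos, "Black-box optimization of noisy functions with unknown smoothness," *NeurIPS*, 2015.

[7] P. L. Bartlett, V. Gabillon, and M. Valko, "A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption," *ALT*, 2019.

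[8] Y. Wang, S. Balakrishnan, and A. Singh, "Optimization of smooth functions with noisy observations: Local minimax rates," arXiv:1803.08586.

[9] M. Potfer and V. Perchet, "Instance-dependent stochastic Lipschitz bandit," arXiv:2605.29748.

[10] C. Bouttier, T. Cesari, M. Ducoffe, and S. Gerchinovitz, "Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization," arXiv:2002.02390.

[11] S. Magureanu, R. Combes, and A. Proutiere, "Lipschitz bandits: Regret lower bounds and optimal algorithms," *COLT*, 2014.

[12] A. Slivkins, "Multi-armed bandits on implicit metric spaces," *NeurIPS*, 2011.

[13] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, 1985.
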